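# Mod-2-Multiplicity Automata Convert to Strongly Unambiguous and Deterministic ω-Automata With One Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regular ω-language $L$ can be represented by a mod-2-multiplicity automaton (mod-2-MA) that accepts the finite words $u\$v$ with $uv^\omega\in L$. The polynomial time learning algorithm for strongly unambiguous Büchi automata (SUBAs) returns this representation. We ask how many states it takes to turn it back into an ω-automaton. For SUBAs and for deterministic automata, composing the known translations gives a bound that is doubly exponential in the dimension $d$ of the mod-2-MA.

We show that for $d\ge5$ there is a complete SUBA with at most $4\cdot3^{d-1}$ states, a deterministic parity automaton (with priorities on transitions) with at most $(d-1)!$ states, and a nondeterministic Büchi automaton with at most $(d+1)2^d$ states. If the alphabet may grow with $d$, the first bound is optimal up to a constant factor and the second is attained exactly for every odd $d$. The third is optimal up to a factor $O(d)$.

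**Keywords and phrases** Strongly unambiguous Büchi automata, Multiplicity automata, Determinization, Automata succinctness, Regular ω-languages

## 1 Introduction

A regular ω-language $L$ is determined by its ultimately periodic words, and these can be collected in the regular language $(L)_\$=\{u\$v\mid v\neq\varepsilon,\ uv^\omega\in L\}$ [10]. This makes algorithms for finite words available for infinite ones. Angluin, Antonopoulos and Fisman [1] use it to learn *strongly unambiguous Büchi automata* (SUBAs) in polynomial time. By a construction of Bousquet and Löding [8], a SUBA with $n$ states yields a *mod-2-multiplicity automaton* (mod-2-MA) of dimension at most $2n^2+n$ for $(L)_\$$, and mod-2-MAs are learnable [5].

The algorithm never uses the SUBA itself. Its running time is governed by the least dimension of a mod-2-MA for $(L)_\$$, which we call the *dimension* of $L$. Its output reads only lassos. This raises the question of the way back: *how large can the smallest SUBA, or the smallest deterministic ω-automaton, be for a language of dimension $d$?*

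The available route passes through a DFA with $2^d$ states [1, Lemma 6], and then through a nondeterministic Büchi automaton (NBA) of size polynomial in that DFA [10]. Making the NBA strongly unambiguous [11], or turning it into a deterministic parity automaton (DPA) [16], costs a second exponential. Further size comparisons for mod-2-MAs appear in [2, 14], and other representations by lassos are studied in [3, 4, 7]. We know of no earlier singly exponential bound for either conversion.

In this work we remove the second exponential and determine the growth rates. The table gives the worst-case number of states for languages of dimension at most $d$, where $d\ge5$. Priorities of DPAs are on transitions.

| Target | Upper bound | Lower bound | The lower bound uses |
|---|---|---|---|
| NBA | $(d+1)2^d$ (Theorem 7) | $2^{d-3}-1$ (Theorem 4) | two letters |
| SUBA | $4\cdot3^{d-1}$ (Theorem 8) | $(3^{d-1}-1)/4$ (Theorem 2) | odd $d$, and $d-1$ letters |
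| DPA | $(d-1)!$ (Theorem 6) | $(d-1)!$ (Theorem 3) | odd $d$, and $d-1$ letters |

The proof of Theorem 4 also removes the hypothesis on Mersenne primes from the separation of unary mod-2-MAs and NFAs in [1, Lemma 11].

Our automata remember chains of subspaces. A space of dimension $d$ has $2^{\Theta(d^2)}$ such chains, so the main task is to find much smaller spaces. We show that the spaces that matter have dimensions whose *squares* sum to at most $d$. The reason is that a period is read cyclically, so a mod-2-MA must keep information about both of its ends.

Several ingredients have precedents. Berstel and Reutenauer [6] proved that the characteristic series of a regular language closed under rotations, powers and roots is an integer combination of traces. The resulting semisimplicity is discussed by Perrin [15]. Our Theorem 5 is a quantitative relative of these results that allows for prefixes and for words that are not periodic. The DPA is a linear version of the latest appearance record [13]. Lemma 10 adapts the chains, and the bit for combining Büchi conditions, used by Carton and Michel [11].

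In §2 we fix notation, and in §3 we prove the lower bounds. In §4 we show that membership in $L$ is the parity of a rank, and in §5 we use this to build DPAs and NBAs. The conversion to SUBAs needs a different argument, given in §6. We close with a discussion in §7.

## 2 Automata and the Dimension of an ω-Language

An infinite path of an NBA is *final* if it visits final states infinitely often, whether or not it starts in an initial state. The NBA is a SUBA if each ω-word labels at most one final path, and a *complete* SUBA (CUBA) if each ω-word labels exactly one.

A DPA has one initial state, a possibly partial transition function, and a natural number on each transition, called its *priority*. It accepts a word if the run is infinite and the least priority seen infinitely often is odd. We abbreviate "strongly connected component" to SCC.

A mod-2-MA of dimension $d$ assigns a $d\times d$ matrix over $\mathrm{GF}(2)$ to each letter. It accepts a finite word if the product of the matrices of its letters, taken between a fixed row vector and a fixed column vector, is 1. The Hankel matrix of its language, whose $(x,y)$ entry records whether $xy$ is accepted, therefore has rank at most $d$.

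The empty language is trivial for our purposes. In the rest of this section and in §4–§6, $L\subseteq\Sigma^\omega$ is a nonempty regular ω-language of dimension at most $d$. Let $f(u,v)\in\mathrm{GF}(2)$ be 1 exactly when $u\$v\in(L)_\$$. In particular $f(u,\varepsilon)=0$. For all finite words and all $j\ge1$,
$$f(u,v^j)=f(u,v),\qquad f(u,xy)=f(ux,yx).\tag{1}$$

Define two matrices over $\mathrm{GF}(2)$ by
$$H_1[u,(x,v)]=f(ux,v),\qquad H_2[(u,x),y]=f(u,xy),$$
and let $d_1,d_2\geq 1$ be their ranks. Every word of $(L)_\$$ contains exactly one $\$$, so its Hankel matrix contains the block diagonal matrix with blocks $H_1$ and $H_2$. Hence
$$d_1+d_2\le d.$$

For an ω-word $w$ we write $w(s,t]$ for its factor at positions $s+1,\dots,t$, and $w(s,\infty)$ for its suffix after position $s$. The following argument of Büchi [9] passes from periodic words to arbitrary ones.

▶ **Lemma 1.** *Let $w\in\Sigma^\omega$, and color the pairs $s<t$ of positions with finitely many colors. There are positions $t_1<t_2<\cdots$, with $t_1$ as large as we wish, such that all pairs $(t_i,t_j)$ with $i<j$ have the same color, and for $v=w(t_1,t_2]$ and every $u\in\Sigma^*$,*
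$$u\,w(t_1,\infty)\in L\iff uv^\omega\in L.$$

**Proof.** Fix an NBA for $L$. Add to the color of $(s,t)$ the set of pairs of states joined by a path on $w(s,t]$, and the set of pairs joined by such a path through a final state. Apply Ramsey's theorem. Replacing every factor $w(t_i,t_{i+1}]$ by $v$ does not affect the existence of an accepting path. ◀

## 3 Lower Bounds

### 3.1 Lower Bounds for SUBAs and DPAs

Let $k\ge2$ be even and $\Sigma=\{1,\dots,k\}$. Let $O_k$ consist of the ω-words in which the number of letters occurring only finitely often is odd. Membership in $O_k$ does not depend on finite prefixes.

Let $\chi_a(v)$ be 1 if $a$ does not occur in $v$, and 0 otherwise. For $O_k$ we have $f(u,v)=\sum_a\chi_a(v)\bmod 2$. This includes $v=\varepsilon$, because $k$ is even. A mod-2-MA can use one coordinate before the symbol $\$$, and one coordinate for each $\chi_a$ after it. Thus $O_k$ has dimension at most $k+1$.

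A DFA with $2^k+1$ states accepts $(O_k)_\$$, so its Hankel matrix has rank $O(2^k)$ over every field. To reach base 3 we count eigenvalues with their multiplicities.

▶ **Theorem 2.** *For even $k\geq2$, every SUBA for $O_k$ has at least $(3^k-1)/4$ states.*

**Proof.** We may assume that all states are reachable. Then for $v\in\Sigma^+$, the word $v^\omega$ has a final path if and only if $v^\omega\in O_k$. Deleting the first $|v|$ steps of that path gives a final path on the same word, so the path has period $|v|$. The number of closed paths labeled $v$ that visit a final state is therefore 1 if $v^\omega\in O_k$, and 0 otherwise.

Let $M_a$ be the integer transition matrix of the letter $a$, and $M'_a$ its restriction to the non-final states. Extend both to words by multiplication. Over the integers,
$$\operatorname{tr}M_v-\operatorname{tr}M'_v=\frac{1-\prod_a(1-2\chi_a(v))}{2}=\sum_{\emptyset\ne B\subseteq\Sigma}(-2)^{|B|-1}\prod_{a\in B}\chi_a(v).$$

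Put $X=\sum_a2^aM_a$, $X'=\sum_a2^aM'_a$ and $x_B=\sum_{a\notin B}2^a$. Taking the corresponding weighted sum over all words of length $j\ge1$ gives
$$\operatorname{tr}X^j-\operatorname{tr}X'^j=\sum_{B\neq\emptyset}(-2)^{|B|-1}x_B^{\,j}.$$

The numbers $x_B$ are distinct, and they are nonzero for $B\ne\Sigma$. The sequences $(x^j)_{j\ge1}$ for distinct nonzero complex $x$ are linearly independent. So for each $B$ of odd size, $x_B$ is an eigenvalue of $X$ of multiplicity at least $2^{|B|-1}$. The number of states is at least
$$\sum_{b\text{ odd}}\binom kb2^{b-1}=\frac{3^k-1}{4}.\qquad◀$$

The next bound is an instance of the minimality of the Zielonka tree automaton (see [12]). We include the short proof.

▶ **Theorem 3.** *For even $k\geq2$, every DPA for $O_k$ has at least $k!$ states.*

**Proof.** Restrict the DPA to its reachable states. Every finite word extends to a word of $O_k$, so all transitions are defined. For nonempty $A\subseteq\Sigma$, an *$A$-component* is a bottom SCC of the graph of transitions on letters of $A$. A closed walk through all its transitions shows that its least priority has the parity of $k-|A|$.

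We show by induction that an $A$-component has at least $|A|!$ states. This is clear for $|A|=1$. Otherwise it contains an $(A\setminus\{a\})$-component $C_a$ for each $a\in A$. Suppose that $C_a$ and $C_b$ share a state for some $a\ne b$. A closed walk through all transitions of both uses exactly the letters of $A$, but its least priority has the parity of $k-|A|+1$. This is impossible, so the $C_a$ are disjoint. ◀

### 3.2 A Lower Bound for NBAs

We use the maximal length shift register sequences of [1, Lemma 11]. Let $\theta$ generate the multiplicative group of $\mathrm{GF}(2^m)$, and let $\mathrm{Tr}:\mathrm{GF}(2^m)\to\mathrm{GF}(2)$ be the field trace. Put $K_m=\{a^nb^\omega\mid\mathrm{Tr}(\theta^n)=1\}$.

▶ **Theorem 4.** *For $m\ge2$, the language $K_m$ has dimension at most $m+3$, and every NBA for it has at least $2^m-1$ states.*

**Proof.** A mod-2-MA holds $\theta^n$ in $m$ coordinates while it reads $a^n$. On the first other symbol it applies the linear form $\mathrm{Tr}$. Three more coordinates check that the rest of the word, starting with that symbol, is in $b^*\$b^+$.

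Suppose an NBA for $K_m$ has $s<2^m-1$ states. The sequence $\mathrm{Tr}(\theta^n)$ is periodic and nonzero, so the NBA accepts some $a^nb^\omega$ with $n\ge s$. Pumping gives $1\le c\le s$ such that $\mathrm{Tr}(\theta^{n+cj})=1$ for all $j\ge0$. Since $\theta^c\ne1$,
$$\sum_{j=0}^{2^m-2}\theta^{n+cj}=0.$$
Applying $\mathrm{Tr}$, an odd number of ones sums to zero, a contradiction. ◀

The same argument shows that every NFA for $\{a^n\mid\mathrm{Tr}(\theta^n)=1\}$ has at least $2^m-1$ states, whether or not this number is prime. Kiefer and Widdershoven [14, Proposition 17] proved this bound for image-binary automata, which include unambiguous NFAs.

## 4 Membership Is the Parity of a Rank

The *residual automaton* of $L$ has the nonempty languages $u^{-1}L=\{w\mid uw\in L\}$ as its states. Its initial state is $L$, and it has a transition on $a$ from $\alpha$ to $a^{-1}\alpha$ whenever the latter is nonempty. Row $u$ of $H_1$ determines $u^{-1}L$, so there are at most $2^{d_1}-1$ states.

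A *representation* of a graph over a field assigns a dimension $n(\alpha)\ge0$ to each state, and an $n(\alpha)\times n(\alpha')$ matrix to each edge from $\alpha$ to $\alpha'$. The matrix of a path is the product of the matrices of its edges. Given several representations, the *rank* of a path is the sum of the ranks of its matrices.

For an infinite path, the rank of the segment from time $s$ to time $t$ is non-increasing in $t$. Its limit $r_s$ is bounded and non-decreasing in $s$. We call $\lim_s r_s$ the *eventual rank* of the path.

▶ **Theorem 5.** *Every SCC $C$ of the residual automaton has representations $V_1,\dots,V_m$, where $V_i$ is over a field $\mathbb F_i=\mathrm{GF}(2^{k_i})$ and has dimensions $n_i(\alpha)$, with the following properties.*

*(a) For every $\alpha\in C$ we have $\sum_ik_i\,n_i(\alpha)^2\le d_2$.*

*(b) An ω-word whose run eventually stays in $C$ belongs to $L$ if and only if the eventual rank of that run is odd.*

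**Proof.** Consider the algebra over $\mathrm{GF}(2)$ whose basis consists of the finite paths in $C$, including an empty path $1_\alpha$ at each state. The product of two paths is their concatenation if it is defined, and 0 otherwise.

Define a linear form $\tau$ on this algebra. A closed path at $u^{-1}L$ with label $v$ has value $f(u,v)$, and all other paths have value 0. By (1), the identities
$$\tau(XY)=\tau(YX),\qquad\tau(X^2)=\tau(X)\tag{2}$$
hold for paths. The first extends to all elements by bilinearity. So does the second, because the cross terms in the square of a sum of paths come in pairs $xy+yx$, on which $\tau$ vanishes in characteristic 2.

The set $I=\{X\mid\tau(YX)=0\text{ for all }Y\}$ is a two-sided ideal on which $\tau$ vanishes. Let $A$ be the quotient algebra. A sum of paths from $\alpha$ to $\alpha'$ lies in $I$ whenever the columns of $H_2$ indexed by their labels sum to zero. Therefore
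$$\dim 1_\alpha A1_{\alpha'}\le d_2,\tag{3}$$
and in particular $A$ is finite.

Let $X$ be in the radical of $A$. Every $YX$ is nilpotent, so (2) gives $\tau(YX)=\tau((YX)^{2^j})=0$ for large $j$. Hence $X=0$, and $A$ is semisimple. By Wedderburn's theorems, $A$ is a product of full matrix algebras over finite fields $\mathbb F_i$ of characteristic 2.

The elements $1_\alpha$ are orthogonal idempotents with sum 1. After a change of basis they are diagonal in each factor. Let $n_i(\alpha)$ be the rank of $1_\alpha$ in factor $i$. An edge from $\alpha$ to $\alpha'$ is supported on a block of size $n_i(\alpha)\times n_i(\alpha')$, and these blocks form the representation $V_i$. Statement (a) is (3) with $\alpha'=\alpha$.

In a full matrix algebra, all idempotents of rank one are conjugate, and an idempotent of rank $r$ is a sum of $r$ of them. By (2), $\tau$ takes a single value $c_i$ on the idempotents of rank one in factor $i$. Discard any $V_i$ with $c_i=0$. Then for every idempotent $E\in A$, the value $\tau(E)$ is the parity of the total rank of $E$ in the remaining factors.

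Now let the run on $w$ eventually stay in $C$. Apply Lemma 1, coloring each segment inside $C$ by its end states and its image in $A$. The chosen segments are closed paths with a common image $E$, which is idempotent. The eventual rank is the rank of $E$. Moreover $w\in L$ if and only if $f(w(0,t_1],w(t_1,t_2])=1$, and this value is $\tau(E)$. This proves (b). ◀

## 5 Converting to DPAs and NBAs

Fix the representations of Theorem 5 for every SCC. A *subspace at $\alpha$* is a tuple $U=(U_1,\dots,U_m)$, where $U_i$ is an $\mathbb F_i$-subspace of the space of row vectors $\mathbb F_i^{n_i(\alpha)}$. Its dimension is $\sum_i\dim U_i$. Inclusion is componentwise, and an edge inside the SCC maps subspaces forward by matrix multiplication.

### 5.1 Conversion to DPAs

▶ **Theorem 6.** *The language $L$ is accepted by a DPA with at most $(2^{d_1}-1)\,d_2!$ states and priorities in $\{0,\dots,d-1\}$. If $d\ge5$, this is at most $(d-1)!$ states.*

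**Proof.** A *flag* at $\alpha$ is a maximal chain $U^0\subset U^1\subset\dots\subset U^n$ of subspaces at $\alpha$. Here $n=\sum_in_i(\alpha)\le d_2$ and $\dim U^j=j$.

A state of the DPA is a residual together with a flag at that residual. The initial flag is arbitrary. On an edge inside an SCC, the automaton takes the images of the members of the flag, and extends the resulting chain to a flag by any fixed rule. The priority is the largest $j$ such that the edge is injective on $U^j$. On an edge between SCCs, it moves to a fixed flag with priority 0.

A word without an infinite run is not in $L$. So consider a run that stays in one SCC from some time on and has eventual rank $r$. By Theorem 5, it suffices to show that $r$ is the least priority seen infinitely often.

Choose $s$ with $r_s=r$. The image of the whole space at time $s$ belongs to every later flag, and its dimension is eventually $r$. From then on all priorities are at least $r$.

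Suppose that all priorities from some time $s'$ on exceed $r$. Then at each such step the member of dimension $r+1$ is mapped injectively onto the member of dimension $r+1$ of the next flag. This gives $r_{s'}\ge r+1$, a contradiction.

It remains to count. A space of dimension $\ell$ over a field with $q$ elements has
$$\prod_{j=1}^{\ell}(1+q+\dots+q^{j-1})\le\ell!\,q^{\ell(\ell-1)/2}$$
complete flags. A flag at $\alpha$ is an interleaving of complete flags of the components, and there are $n!/\prod_in_i(\alpha)!$ interleavings. For $n\ge1$, Theorem 5(a) therefore bounds the number of flags at $\alpha$ by
$$n!\,2^{\sum_ik_in_i(\alpha)(n_i(\alpha)-1)/2}\le n!\,2^{d_2-n}\le d_2!.$$
For $n=0$ there is one flag.

Finally, let $d\ge5$. The ratio $(d-1)!/(d-d_1)!$ is at least $1$, $4$ and $12$ for $d_1=1,2,3$, respectively. For $d_1\ge4$ it is at least $d_1!\ge2^{d_1}$. In all cases it is at least $2^{d_1}-1$. ◀

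Storing the last priority in the state gives, for $d\ge5$, a DPA with priorities on states and at most $d!$ states.

### 5.2 Conversion to NBAs

▶ **Theorem 7.** *The language $L$ is accepted by an NBA with at most $(d+1)2^d$ states.*

**Proof.** The NBA follows the residual automaton, and at some point guesses a subspace $U$ of odd dimension. From then on it must stay in the current SCC. It replaces $U$ by its image at each step, and blocks if the dimension drops.

In this phase it also holds a *test*. This is either $\bot$, as at the start of the phase, or a pair $(i,W)$ with $U_i\subsetneq W\subseteq\mathbb F_i^{n_i(\alpha)}$. The space $W$ is replaced by its image at each step, and the test ends when it becomes equal to $U_i$.

The automaton then starts the test $(j,\mathbb F_j^{n_j(\alpha)})$ for the least $j>i$ such that $U_j$ is currently not the whole space. If there is no such $j$, the test becomes $\bot$. One step after $\bot$, it makes the same choice with $i=0$. The final states are those with test $\bot$.

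On an accepting path the eventual rank is at least $\dim U$. Between two final states, each component $i$ is either tested or found to equal $U_i$, so the segment between them has rank at most $\dim U$. Thus the eventual rank is odd, and the word is in $L$.

Conversely, let a word of $L$ have eventual rank $r$, and choose $s$ with $r_s=r$. Guess the image of the whole space at time $s$, once its dimension has reached $r$. A test that starts at time $s'$ and never ends would give $r_{s'}>r$. So every test ends, and the path is accepting.

Each $U_i$ is the row space of an $n_i(\alpha)\times n_i(\alpha)$ matrix. By Theorem 5(a), there are at most $2^{d_2}$ subspaces at $\alpha$. A pair $U_i\subsetneq W$ is specified by one such matrix together with the number $\dim U_i<n_i(\alpha)$. The number of states is thus at most
$$2^{d_1}\bigl(1+(d_2+1)2^{d_2}\bigr)\le(d+1)2^d.\qquad◀$$

## 6 Converting to SUBAs

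▶ **Theorem 8.** *The language $L$ is accepted by a CUBA with at most $2^{d_1+1}3^{d_2}\le4\cdot3^{d-1}$ states.*

The state on the final path of a CUBA depends only on the suffix still to be read. So a CUBA cannot follow the residual automaton, and Theorem 5 does not apply directly.

We start instead from an automaton that guesses the behavior of the suffix without verifying the guess, and refine it repeatedly. Lemma 10 shows that tracking a space of dimension $n$ multiplies the number of states by at most $3^{n^2}$. Lemma 9 shows that while a refinement is still needed, we can choose one that uses up at least $n^2$ of the $d_2$ available dimensions.

### 6.1 Candidate Automata

For $w\in\Sigma^\omega$, let $\lambda(w):\Sigma^*\to\mathrm{GF}(2)$ map $u$ to 1 exactly when $uw\in L$. By Lemma 1, every $\lambda(w)$ is a column of $H_1$. Let $R$ be the column space of $H_1$. Words act linearly on $R$ by $(x\rho)(u)=\rho(ux)$, so that $x\lambda(w)=\lambda(xw)$.

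Let $P$ be the column space of $H_2$, and let $p(y)$ be its column $y$. Words act linearly on $P$ in the same way, with $x\,p(y)=p(xy)$. In this section, the *rank* of a word or path is the rank of its action on $P$.

For nonempty $v$, put $\beta(v)=\lambda(v^\omega)$. This is the restriction of $p(v)$ to the rows $(u,\varepsilon)$. Hence it is a linear function of $p(v)$, and it depends only on the action of $v$ on $P$. By (1),
$$\beta(v^j)=\beta(v),\qquad\beta(xy)=x\,\beta(yx).\tag{4}$$

Consider a finite graph whose edges are labeled by letters, in which some edges are *marked* and each state $q$ carries a *guess* $\gamma(q)\in R$. An infinite path is *final* if it has infinitely many marked edges. It is *correct* if at every position the guess equals $\lambda$ of the remaining suffix. The graph is a *candidate* if the following hold.

1. Every state has exactly one incoming edge for each letter, and $\gamma(q)=a\gamma(q')$ for every edge from $q$ to $q'$ labeled $a$.
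2. Every ω-word labels exactly one path that is both final and correct.

By the first condition, a path is correct as soon as its guess is right at infinitely many positions. The *initial candidate* has state set $R$, guesses $\gamma(\rho)=\rho$, and a marked edge labeled $a$ from $a\rho$ to $\rho$ for all $a$ and $\rho$.

A *loop* is a finite closed path, and it is *marked* if it contains a marked edge. We use the same symbol for a path and its label. A marked loop $v$ at $q$ is *correct* if $\beta(v)=\gamma(q)$. An SCC is *mixed* if it has both a correct and an incorrect marked loop. Our goal is a candidate with no mixed SCC.

A *module* $V$ over an SCC $C$ assigns a finite-dimensional $\mathrm{GF}(2)$-space $V(q)$ to each state, and a linear map $V(q')\to V(q)$ to each edge from $q$ to $q'$. These are the finite-dimensional modules over the path algebra of $C$, so the Jordan–Hölder theorem applies. Both $P$ and $R$ are modules, with the same space at every state.

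For a loop $v$, let $\operatorname{rk}_V(v)$ be the rank of its high powers on $V$. This is the number of nonzero eigenvalues of $v$, counted with multiplicity, so it is additive over composition factors. We call $V$ *settled* if $\operatorname{rk}_V$ is constant on the marked loops of $C$.

*The composition factors of a settled module are settled.* To see this, take marked loops $v_1,v_2$, and a loop $v_3$ that contains high powers of both. On each composition factor $W$ we have $\operatorname{rk}_W(v_3)\le\operatorname{rk}_W(v_i)$ for $i=1,2$. The sums over all factors agree, so all these inequalities are equalities.

### 6.2 Finding a Module to Track

The module in the next proof is the classical simple module attached to an idempotent (see [17]). What we need is the bound on its multiplicity.

▶ **Lemma 9.** *If $C$ is mixed, there is a simple module $V$ over $C$ that is not settled and that occurs at least $\max_q\dim V(q)$ times as a composition factor of $P$.*

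**Proof.** All paths in this proof lie in $C$. Call a marked loop *idempotent* if its action on $P$ is idempotent. Every marked loop has an idempotent power.

Let $e$ be an idempotent marked loop, and $c$ a possibly empty loop at the same state. Put $\pi_e(c)=1$ if $ec$ is a bijection of $eP$, and $\pi_e(c)=0$ otherwise. Then
$$\pi_e(\varepsilon)=1,\qquad\pi_e(cec')=\pi_e(c)\,\pi_e(c').\tag{5}$$

If $\pi_e(c)=0$, then the idempotent power of $ec$ has smaller rank than $e$. If $\pi_e(c)=1$, then some power of $ece$ acts on $P$ as $e$ does, so $\beta(ece)=\beta(e)$. In that case (4) gives
$$\beta(ec)=\beta(eec)=e\beta(ece)=\beta(e)\quad\text{and}\quad\beta(ece)=ec\,\beta(eec).$$
Therefore
$$\pi_e(c)=1\quad\Longrightarrow\quad\beta(ec)=\beta(e)=ec\,\beta(e).\tag{6}$$

*Step 1: an error that vanishes on loops of least rank.* For a marked loop $v$ at $q$, put $\mathrm{err}(v)=\beta(v)+\gamma(q)$. Paths transport guesses, so (4) and (6) also hold for $\mathrm{err}$.

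Let $z$ be an idempotent marked loop of least rank, say at $q_0$. Then $\pi_z$ is identically 1. Let $N(q)\subseteq R$ be spanned by the vectors $x\,\mathrm{err}(z)+x'\,\mathrm{err}(z)$, where $x,x'$ are paths from $q$ to $q_0$. These spaces form a submodule of $R$.

Let $\eta(q)\in R/N(q)$ be the common class of the vectors $x\,\mathrm{err}(z)$. A path from $q$ to $q'$ maps $\eta(q')$ to $\eta(q)$. If $\mathrm{err}(z)=0$, then $N$ and $\eta$ are zero. If $\mathrm{err}(z)\ne0$, then $\eta(q)\ne0$ for every $q$. Indeed, for a path $y$ from $q_0$ to $q$, (6) shows that $zy$ sends every $x\,\mathrm{err}(z)$ to $\mathrm{err}(z)$, and hence sends $N(q)$ to zero.

For a marked loop $v$ at $q$, define
$$\delta(v)=\mathrm{err}(v)+\eta(q)\ \in R/N(q).$$
Again (4) and (6) hold for $\delta$. Since $\delta(z)=0$, every loop $xzy$ satisfies $\delta(xzy)=x\delta(zyx)=0$.

However, $\delta$ does not vanish on all marked loops. If it did, they would all be correct (when $\mathrm{err}(z)=0$) or all be incorrect (when $\mathrm{err}(z)\ne0$), and $C$ would not be mixed.

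*Step 2: the module.* Let $e$ have least rank among the idempotent marked loops with $\delta(e)\ne0$. Let $q_1$ be its state, and write $\pi=\pi_e$. By (6) and minimality, $\delta(ec)=\pi(c)\delta(e)$ for every loop $c$ at $q_1$. So for paths $x$ from $q$ to $q_1$ and $y$ from $q_1$ to $q$,
$$\delta(xey)=\pi(yx)\cdot x\delta(e).\tag{7}$$

Let $\langle x\rangle$ be the function $y\mapsto\pi(yx)$ on paths from $q_1$ to $q$, and let $V(q)$ be the span of these functions. There are finitely many of them, since $\langle x\rangle$ depends only on the action of $x$ on $P$. A path $s$ acts by $(s\varphi)(y)=\varphi(ys)$, so that $s\langle x\rangle=\langle sx\rangle$. Thus $V$ is a module, generated by the nonzero vector $\langle\varepsilon\rangle\in V(q_1)$.

By (5), for $\varphi\in V(q)$ and a path $y$ from $q_1$ to $q$,
$$ey\,\varphi=\varphi(y)\,\langle\varepsilon\rangle.\tag{8}$$
So every nonzero vector generates $V$, and $V$ is simple.

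Equation (8) also gives $\operatorname{rk}_V(e)=1$. Let $c$ be a loop at $q_1$ that contains $z$. Then $\delta(ec)=0$, so $\pi(c)=0$, and by (8) the loop $ece$ acts as zero on $V$. Hence $V$ is not settled.

*Step 3: the multiplicity.* Fix a state $q_2$ with $m=\dim V(q_2)$ maximal, and choose a basis $\langle x_1\rangle,\dots,\langle x_m\rangle$ of $V(q_2)$. For each $j$ there is a path $y$ with $\pi(yx_j)=1$. Then $eyx_j\delta(e)=\delta(e)\neq0$ by (6), so $x_j\delta(e)\ne0$. Choose a linear form $\ell_j$ on $R/N(q_2)$ with $\ell_j(x_j\delta(e))=1$.

Let $\hat P=P\oplus\mathrm{GF}(2)$, where edges act as the identity on the second summand, and put $\hat p(v)=(p(v),1)$. Let $W(q)$ be spanned by the vectors $\hat p(xey)$, where $x$ goes from $q$ to $q_1$ and $y$ goes from $q_1$ to $q_2$. This is a submodule of $\hat P$. We claim that
$$\hat p(xey)\longmapsto\bigl(\pi(yx_1)\langle x\rangle,\dots,\pi(yx_m)\langle x\rangle\bigr)\tag{9}$$
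extends to a linear map $W(q)\to V(q)^m$.

Evaluate component $j$ of the right side at a path $y'$ from $q_1$ to $q$. By (5) and (7), the result is
$$\pi(y'x)\,\pi(yx_j)=\ell_j\bigl(\delta(x_jey'\cdot xey)\bigr).$$
For fixed $j$ and $y'$, this is an affine function of $p(xey)$, and hence a linear function of $\hat p(xey)$. This proves the claim.

The maps (9) commute with the action of paths. They are surjective, because the independence of the $\langle x_j\rangle$ means that the vectors $(\pi(yx_1),\dots,\pi(yx_m))$ span $\mathrm{GF}(2)^m$ as $y$ varies. So $V^m$ is a quotient of a submodule of $\hat P$. The second summand of $\hat P$ is settled and $V$ is not. Therefore $V$ occurs at least $m$ times in $P$. ◀

### 6.3 Tracking a Module

▶ **Lemma 10.** *Let $V$ be a module over an SCC $C$ of a candidate $G$. There is a candidate $G'$ in which each $q\in C$ is replaced by at most $3^{(\dim V(q))^2}$ copies, and the other SCCs are unchanged. Edges of $G'$ project to edges of $G$ with the same label, and marked edges project to marked edges. Viewed as a module over any SCC of $G'$ that lies above $C$, the module $V$ is settled.*

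**Proof.** A copy of $q$ is a triple $(q,\Phi,b)$ with guess $\gamma(q)$. Here $\Phi$ is a chain of subspaces of $V(q)$ that includes $V(q)$, and $b$ is a bit. We require $b=1$ when $|\Phi|=1$.

Let $n=\dim V(q)$. There is one copy if $n=0$, and there are three if $n=1$. For $n\ge2$, each chain is part of one of at most $2^{n(n+1)/2}$ complete flags. The number of copies is then at most
$$2^{1+n+n(n+1)/2}\le2^{3n^2/2}\le3^{n^2}.$$

Let $x$ be an edge of $C$ from $q$ to $q'$. For each copy $(q',\Phi',b')$ we lift $x$ to an edge that enters this copy from the copy $(q,\Phi,b)$ defined as follows.

- The chain is $\Phi=\{V(q)\}\cup\{xU\mid U\in\Phi'\}$.
- The lifted edge is *good* if $|\Phi|=1$, or if $|\Phi'|\ge2$ and $x$ maps the two smallest members of $\Phi'$ onto the same space.
- The bit $b$ is 1 if the edge is good, 0 if it is not good and $x$ is marked, and $b'$ otherwise.
- The lifted edge is marked if $x$ is marked and, in addition, the edge is good or $b'=1$.

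An edge entering $C$ is lifted to every copy of its target. An edge leaving $C$ from $q$ now leaves from $(q,\{V(q)\},1)$. These edges keep their marks. The first condition on candidates holds, and a lifted path is correct exactly when its projection is.

It remains to show that every final path of $G$ has exactly one final lift. A lift is determined by any of its tails, so we need only consider a final path $q_0,q_1,\dots$ inside $C$.

*The bits.* The path has infinitely many marked edges, so the chains of a lift determine its bits. If the lift has finitely many good edges, its bits are eventually 0 and it is not final. On the other hand, take a sufficiently late good edge, and the last edge at or before it that is marked in $G$. The lift of that edge is marked. So a lift is final if and only if it has infinitely many good edges.

*The chains.* For $t\le T$, let $V_{t,T}\subseteq V(q_t)$ be the image of $V(q_T)$ under the path. As $T$ grows, these spaces decrease to a limit $J_t$. Each edge maps $J_{t+1}$ onto $J_t$, and does so injectively from some time on.

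The chains $\Phi_t^*=\{V_{t,T}\mid T\ge t\}$ obey the update rule. Any sequence $(\Phi_t)$ that obeys the rule has $\Phi_t\supseteq\Phi_t^*$. An additional member of $\Phi_t$ is the image of a member of $\Phi_T$ for every $T\geq t$, so it is a proper subspace of $J_t$.

Suppose that $\Phi_t\ne\Phi_t^*$ for some $t$. The same then holds at every later time $T$, so the two smallest members of $\Phi_T$ lie inside $J_T$. By injectivity, only finitely many edges are good.

Now take the chains $\Phi_t^*$, and suppose that no edge from time $t$ on is good. For $T\ge t$, the chain $\Phi_T^*$ then has a second smallest member $S_T$, and the edge maps $S_{T+1}$ onto $S_T$. This gives $S_t\subseteq J_t$, a contradiction. Hence the lift with chains $\Phi_t^*$ is the unique final lift, and $G'$ is a candidate.

Finally, the dimension of the smallest member of $\Phi$ cannot decrease along an edge above $C$, so it is constant on each SCC above $C$. If $v$ is a marked loop in such an SCC, then $v^\omega$ is a final path and its chains are the $\Phi^*_t$. That constant dimension is therefore $\operatorname{rk}_V(v)$. ◀

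**Proof of Theorem 8.** For a state $q$ of a candidate, consider $P$ as a module over the SCC of $q$. Let $h(q)$ be the sum of $\dim W(q)$ over the composition factors $W$ that are not settled, counted with multiplicity. Then $0\le h(q)\le d_2$, so the initial candidate satisfies
$$\sum_q3^{h(q)}\le2^{d_1}3^{d_2}.\tag{10}$$

While there is a mixed SCC $C$, take $V$ from Lemma 9 and apply Lemma 10. Over each new SCC, the factors of $P$ that were settled remain settled, and all occurrences of $V$ become settled. Their composition factors over the new SCC are settled too. By the multiplicity bound in Lemma 9, every copy $\tilde q$ of a state $q\in C$ has
$$h(\tilde q)\le h(q)-(\dim V(q))^2.$$

There are at most $3^{(\dim V(q))^2}$ copies of $q$, so (10) is preserved. Since $V\ne0$, the positive integer $\sum_q4^{h(q)}$ strictly decreases. The process thus ends with a candidate that has no mixed SCC and at most $2^{d_1}3^{d_2}$ states.

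Apply Lemma 1 to a final path of this candidate, coloring each segment by its end states and by whether it contains a marked edge. We obtain arbitrarily late positions at which a marked loop $v$ begins and $\lambda$ of the remaining suffix equals $\beta(v)$. So the path is correct if and only if the marked loops of its last SCC are correct.

Erase the marks in all SCCs whose marked loops are incorrect. Now every ω-word labels exactly one final path, and that path is correct. Declare $q$ initial if $\gamma(q)(\varepsilon)=1$. The accepted language is then $L$.

To move the marks to states, add a bit that tells whether the next edge is marked, and make the states with bit 1 final. Infinite paths correspond bijectively, so the result is a CUBA with at most $2^{d_1+1}3^{d_2}$ states. Since $d_1\ge1$ and $d_1+d_2\le d$, this is at most $4\cdot3^{d-1}$. ◀

Together with the translation in [1, 8], this bounds the dimension on both sides in terms of SUBA size.

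▶ **Corollary 11.** *If the smallest SUBA for a nonempty regular ω-language has $n$ states, then the dimension of the language lies between $\log_3n-1$ and $2n^2+n$. The languages $O_k$, for even $k$, meet the lower bound up to an additive constant.*

## 7 Discussion

Up to polynomial factors, and over alphabets that may grow with $d$, turning a mod-2-MA of dimension $d$ for $(L)_\$$ into an ω-automaton costs $2^d$ states for nondeterminism, $3^d$ for strong unambiguity and $d!$ for determinism. In the worst case, completeness costs only a constant factor beyond strong unambiguity. One simple language, $O_k$, is extremal for DPAs and extremal up to a constant factor for SUBAs.

Our results bound numbers of states, and we have not analyzed the running time of the constructions. They assume that the mod-2-MA accepts exactly $(L)_\$$ for a regular ω-language $L$. This holds for the final hypothesis of the learner in [1], but it need not hold for intermediate hypotheses. Testing it is PSPACE-hard already for DFAs [7].

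Some questions remain. Do the lower bounds for SUBAs and DPAs persist over a fixed alphabet? Is the factor $d$ in Theorem 7 necessary? What is the exact cost of determinization for even $d$? Finally, the small dimension of $O_k$ comes from counting modulo 2, and the learner of [1] could equally well work over the rationals. We do not know whether determinization can still require a factorial number of states when dimension is measured over that field.
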